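# The Exact Cost of a Small Secant Shift in the Dai–Zhu Derivative-Free Method for Nonlinear Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Hestenes–Stiefel-type projection method of Dai and Zhu (*Mathematics* 2020, 8, 168) has a descent parameter $\mu>1/4$, a secant shift $\gamma>0$, and a line search that relaxes those of Zhang–Zhou and Li–Li. We determine the exact order of its worst-case iteration count on strongly monotone Lipschitz equations as $\gamma\to0$, with the tolerance, the problem constants and the other parameters fixed. For $\mu<1/2$, the order is $\gamma^{-2}$ under all three line searches. For $\mu\ge1/2$, the count stays bounded under the two older line searches, but has order $\gamma^{-1}$ under the relaxed one, already on a $2\times2$ positive definite linear system. The lower bounds hold for suitable problem constants and tolerance. Whenever the count is unbounded, the method with $\gamma=0$ can converge to a point that is not a solution. On the other hand, for $\mu>1/2$ and either older line search, the unshifted method, restarted only at a zero denominator, converges on every solvable Lipschitz monotone equation.

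**Keywords:** monotone equations; projection method; Hager–Zhang direction; lower bound; global convergence

## 1. Introduction

This paper concerns derivative-free methods for the system

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and, for some $m\ge0$,

$$(F(x)-F(y))^T(x-y)\ge m\|x-y\|^2,\qquad \forall x,y\in\mathbb R^n.\tag{2}$$

Such a map is called monotone, and strongly monotone if $m>0$. These systems occur in proximal algorithms [1] and in sparse recovery [2].

Solodov and Svaiter [3] globalized Newton's method for (1) by projecting onto separating hyperplanes. To avoid matrices, later authors combined this projection with spectral gradient directions [4] and conjugate gradient directions [2,5–7].

The Hestenes–Stiefel formula [8] need not give a descent direction. Hager and Zhang [9] added a correction term that guarantees sufficient descent whenever its weight $\mu$ exceeds $1/4$. They took $\mu=2$, and Dai and Kou [10] took $\mu=1$. In a projection method, the denominator of these formulas can vanish. The usual remedy is to alter it so that it stays positive and the directions stay bounded (see [2,6]).

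Following Dai and Wen [11], Dai and Zhu [12] added a shift of size $\gamma>0$ to the denominator. They also introduced a line search that accepts every step accepted by that of Zhang and Zhou [4] or that of Li and Li [5]. Their convergence theorem is stated for all $\mu>1/4$ and $\gamma>0$, with constants that blow up as $\gamma\to0$. We ask whether this blow-up is real, and whether the theorem extends to $\gamma=0$. Table 1 gives the answer.

**Table 1.** Worst-case order of the iteration count as $\gamma\to0$, and behavior at $\gamma=0$, on strongly monotone Lipschitz equations. The upper bounds hold for all fixed problem constants and positive tolerances. They are attained in $\mathbb R^2$ for suitable fixed values of these.

| Line search | $1/4<\mu<1/2$ | $\mu\ge1/2$ |
|---|---|---|
| Zhang–Zhou or Li–Li | $\gamma^{-2}$; can fail at $\gamma=0$ | bounded; converges at $\gamma=0$ |
| Dai–Zhu | $\gamma^{-2}$; can fail at $\gamma=0$ | $\gamma^{-1}$; can fail at $\gamma=0$ |

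Two conclusions follow. Firstly, without the shift, the threshold for convergence under the older line searches is $\mu=1/2$, although the threshold for sufficient descent is $1/4$. For $\mu>1/2$ our convergence proof needs no strong monotonicity. To our knowledge, no such theorem was available for the unmodified Hager–Zhang and Dai–Kou directions. Secondly, the relaxed line search destroys this property for every $\mu$, even on arbitrarily well-conditioned problems.

We also give a new proof of convergence for $\gamma>0$, because the denominator estimate used in [12] does not hold for the algorithm stated there (Remark 1).

Our nonlinear examples prescribe the iterates first and interpolate afterwards, an approach that goes back to Powell [13]. The condition $\mu>1/2$ also appears, as a sufficient condition for descent, in extensions of the Hager–Zhang method to set optimization [14].

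Section 2 states the algorithm and proves an angle estimate. Section 3 contains the convergence results and upper bounds. Section 4 constructs the worst-case problems, and Section 5 concludes.

## 2. Algorithm and the Angle Property

Write $F_k=F(x_k)$. Given a direction $d_k$, the line search returns the largest $\alpha_k\in\{\beta\rho^i:i=0,1,\dots\}$ for which $z_k=x_k+\alpha_kd_k$ satisfies the chosen rule. The rules of [4], [5] and [12] are, respectively,

$$-F(z_k)^Td_k\ge\sigma\alpha_k\|d_k\|^2,\tag{ZZ}$$

$$-F(z_k)^Td_k\ge\sigma\alpha_k\|F(z_k)\|\|d_k\|^2,\tag{LL}$$

$$-F(z_k)^Td_k\ge\sigma\alpha_k\min\{\|d_k\|^2,\ \|F(z_k)\|\|d_k\|^2,\ -F_k^Td_k\}.\tag{DZ}$$

The next iterate is the projection

$$x_{k+1}=x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k).\tag{3}$$

We use the notation

$$u_k=\frac{d_k}{\|d_k\|},\quad s_k=\alpha_k\|d_k\|,\quad h_k=\|x_{k+1}-x_k\|,\quad C_k=-F_k^Tu_k,\quad y_k=F_{k+1}-F_k.$$

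The direction of [12, (10)–(12)] then reads $d_0=-F_0$ and

$$d_{k+1}=-F_{k+1}+b_ku_k,\qquad b_k=\frac{F_{k+1}^Ty_k}{\omega_k}-\mu\frac{\|y_k\|^2F_{k+1}^Tu_k}{\omega_k^2},\qquad \omega_k=u_k^Ty_k+\gamma s_k.\tag{4}$$

If $\omega_k=0$, we set $b_k=0$. None of our lower bounds uses this convention.

**Assumption 1.** *The map $F$ satisfies (2), is $L$-Lipschitz, and has a zero $x^*$ with $\|x_0-x^*\|\le R$.*

**Algorithm 1.**

- **Step 0.** Choose $x_0$, one of the three rules, and constants $\beta,\sigma>0$, $\rho\in(0,1)$, $\mu>1/4$, $\gamma\ge0$, $\varepsilon\ge0$. Put $k=0$.
- **Step 1.** If $\|F_k\|\le\varepsilon$, stop.
- **Step 2.** Obtain $d_k$ from (4), and $\alpha_k,z_k$ from the line search.
- **Step 3.** If $\|F(z_k)\|\le\varepsilon$, stop.
- **Step 4.** Obtain $x_{k+1}$ from (3), increase $k$ by one, and return to Step 1.

An iteration is *complete* if it reaches Step 4. We denote the number of complete iterations by $N$.

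Put $G=\|F_{k+1}\|$, $a=-F_{k+1}^Tu_k$ and $b=b_k$. Then

$$-F_{k+1}^Td_{k+1}=G^2+ab,\qquad \|d_{k+1}\|^2=G^2+2ab+b^2.\tag{5}$$

If $\omega_k\neq0$ and $t=a\|y_k\|/\omega_k$, then $ab\ge-G|t|+\mu t^2\ge-G^2/(4\mu)$. This gives the known sufficient descent property [9,12]:

$$-F_k^Td_k\ge\Big(1-\frac1{4\mu}\Big)\|F_k\|^2.\tag{6}$$

In particular, $C_k>0$ and the line search is finite. Inequality (6) does not control the angle between $d_k$ and $-F_k$. The next theorem does, even when $d_k$ is arbitrarily long.

**Theorem 1.** *Let $\gamma\ge0$, $G=\|F_{k+1}\|>0$ and $q_k=\|y_k\|/G$. There is a constant $K_\mu$, depending only on $\mu$, such that*

$$C_{k+1}\ge\min\Big\{\frac G4,\ \frac{C_k}{1+K_\mu q_k}\Big\}\quad\text{if }\mu\ge\tfrac12,\tag{7}$$

$$C_{k+1}\ge\min\Big\{\frac G4,\ \frac{C_k}{1+K_\mu q_k^2}\Big\}\quad\text{if }\mu>\tfrac12.\tag{8}$$

**Proof.** Write $C=C_{k+1}$, $D=\|d_{k+1}\|$, $q=q_k$ and $\eta=u_k^Ty_k$, so that $C_k=a+\eta$. We may assume $C<G/4$.

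Let $\theta=1-1/(2\mu)\ge0$. From (5) and $ab\ge-G^2/(4\mu)$, considering the two signs of $ab$, we get

$$CD=G^2+ab\ge G^2/2,\qquad G^2+2ab\ge\theta CD.$$

Expanding with (5) gives the identity

$$C^2-a^2=\frac{(G^2-a^2)(G^2+2ab)}{D^2}.\tag{9}$$

Hence $|a|\le C$, and $C_k\le C+\eta$.

If $\eta\le C-|a|$, then $C_k\le C$ and we are done. Suppose that $\eta>C-|a|$. Then $\omega_k\ge\eta>0$. With $X=qC/\eta$, formula (4) yields

$$C|b|\le G^2(X+\mu X^2).\tag{10}$$

On the other hand, $G^2/2\le CD\le G^2/4+C|b|$. Therefore $|b|\ge G$ and $X\ge X_0$, where $X_0$ is the positive root of $X+\mu X^2=1/4$. Thus $\eta\le qC/X_0$, which proves (7).

Now let $\theta>0$. By (9), $a^2\le G^2/2$, $D\le2|b|$ and (10),

$$\eta>\frac{C^2-a^2}{2C}\ge\frac{\theta G^2}{4D}\ge\frac{\theta G^2}{8|b|}\ge\frac{\theta\eta^2}{8(\mu+1/X_0)q^2C}.$$

So $\eta\le8\theta^{-1}(\mu+1/X_0)q^2C$, which proves (8). □

## 3. Global Convergence Analysis

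Assumption 1 holds throughout this section. The letter $\kappa$ denotes positive constants that may change from line to line. They depend only on $\beta,\rho,\sigma,\mu,m,L,R,\varepsilon$, and never on $\gamma$, $k$ or $n$.

The first lemma is the standard projection estimate of [3].

**Lemma 1.** *The distance from $x_k$ to any zero of $F$ is nonincreasing, $\|F_k\|\le LR$, and $\sum_{k<N}h_k^2\le R^2$. If $m>0$ and $\varepsilon>0$, then*

$$\sum_{k<N}h_k\le\frac{L^2R^2}{2m\varepsilon}.\tag{11}$$

**Proof.** For any zero $x^*$, (3) gives

$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-h_k^2-2h_k\frac{F(z_k)^T(z_k-x^*)}{\|F(z_k)\|}.$$

The last quotient is at least $m\|F(z_k)\|/L^2\ge m\varepsilon/L^2$. The claims follow by summation and Lipschitz continuity. □

Part (c) of the next lemma replaces the usual bound on $\|d_k\|$. It rests on the fact that a very short projection step makes the next direction bounded.

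**Lemma 2.** *Let $\varepsilon$ be any positive number, and let iteration $k$ be complete with $\|F_k\|>\varepsilon$.*

*(a) Under each rule, $s_k\ge\kappa C_k$.*

*(b) Under (ZZ) or (LL), $h_k\ge\kappa C_k^2$.*

*(c) Let $\gamma>0$ and $\bar\gamma=\min\{\gamma,1\}$. If iteration $k+1$ is also complete and $\|F_{k+1}\|>\varepsilon$, then under each rule*

$$h_k+h_{k+1}\ge\kappa\bar\gamma\max\{\bar\gamma,C_k\}.$$

**Proof.** (a) If $\alpha_k=\beta$, use (6). If $s_k>\rho R$, use $C_k\le LR$. Otherwise the point $z'=x_k+s_ku_k/\rho$ was rejected and $\|F(z')\|\le2LR$, so

$$C_k\le Ls_k/\rho-F(z')^Tu_k\le\big(L+\sigma\max\{1,2LR\}\big)s_k/\rho.$$

(b) Both rules imply, with $\sigma'=\sigma$,

$$-F(z_k)^Tu_k\ge\sigma's_k\min\{1,\|F(z_k)\|\}.\tag{12}$$

Consequently,

$$h_k=\frac{-s_kF(z_k)^Tu_k}{\|F(z_k)\|}\ge\frac{\sigma's_k^2}{1+LR+Ls_k}.$$

The right side increases with $s_k$. Now apply (a) and $C_k\le LR$.

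(c) Suppose first that $Lh_k\le\bar\gamma s_k/2$. Then $\omega_k\ge\gamma s_k/2\ge\|y_k\|$, and hence $\|d_{k+1}\|\le(2+\mu)\|F_{k+1}\|$. By (6), we have $C_{k+1}\ge\kappa$ and $-F_{k+1}^Td_{k+1}\ge\kappa\|d_{k+1}\|^2$. Thus (12) holds at index $k+1$ with $\sigma'=\kappa$ under all three rules. The proof of (b) gives $h_{k+1}\ge\kappa$, which suffices because $C_k\le LR$.

Suppose next that $Lh_k>\bar\gamma s_k/2$. By (a), it remains to show that $s_k\ge\kappa\bar\gamma$. This is clear if $s_k\ge\varepsilon/(2L)$. Otherwise $\|F(z_k)\|\ge\varepsilon/2$, and monotonicity gives

$$C_k\ge-F(z_k)^Tu_k=\|F(z_k)\|h_k/s_k\ge\varepsilon\bar\gamma/(4L).$$

Another application of (a) finishes the proof. □

**Theorem 2.** *Run Algorithm 1 with tolerance zero. Suppose that either*

*(i) $\gamma>0$, with any of the three rules; or*

*(ii) $\gamma=0$ and $\mu>1/2$, with (ZZ) or (LL).*

*Then the algorithm stops at a zero of $F$, or $\{x_k\}$ converges to one.*

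**Proof.** Let the run be infinite, and suppose that $\|F_k\|>\varepsilon>0$ for all $k$. In case (i), Lemma 2(c) contradicts $\sum h_k^2<\infty$.

In case (ii), we have $q_k\le Lh_k/\varepsilon$ and $C_0=\|F_0\|$. So (8) and Lemma 1 give

$$C_k\ge\frac\varepsilon4\exp\big(-K_\mu L^2R^2/\varepsilon^2\big),$$

and Lemma 2(b) yields the same contradiction.

Hence $\liminf\|F_k\|=0$, and the bounded sequence $\{x_k\}$ has a cluster point that is a zero. By Lemma 1, the whole sequence converges to it. □

**Theorem 3.** *Let $m>0$ and $\varepsilon>0$. There is a constant $K$, depending only on $\beta,\rho,\sigma,\mu,m,L,R,\varepsilon$, such that:*

*(a) $N\le K\gamma^{-2}$ for $\mu>1/4$ and $0<\gamma\le1$, under each rule;*

*(b) $N\le K\gamma^{-1}$ for $\mu\ge1/2$ and $0<\gamma\le1$, under (DZ);*

*(c) $N\le K$ for $\mu\ge1/2$ and all $\gamma\ge0$, under (ZZ) or (LL).*

*In case (c), the conclusion of Theorem 2 also holds for the run with tolerance zero.*

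**Proof.** Summing Lemma 2(c) over $k<N-1$ and using (11) proves (a). If $\mu\ge1/2$, then (7) and (11) give

$$C_k\ge\frac\varepsilon4\exp\Big(-\frac{K_\mu L}{\varepsilon}\sum_{j<k}h_j\Big)\ge\kappa\qquad(k<N).\tag{13}$$

Now (b) follows from Lemma 2(c) and (11), and (c) follows from Lemma 2(b) and (11).

For the last assertion, consider an infinite run with $\|F_k\|>\varepsilon>0$ for all $k$. If $\|F(z_k)\|\le\varepsilon/2$, then $s_k\ge\varepsilon/(2L)$, and the proof of Lemma 2(b) gives $h_k\ge\kappa$. This can happen only finitely often. The proof of (11), applied to the remaining indices, shows that $\sum h_k<\infty$. The first inequality in (13) then keeps $C_k$ away from zero, contradicting Lemma 2(b). We conclude as in Theorem 2. □

## 4. Worst-Case Problems

We now show that these bounds cannot be improved. The parameters $\beta,\rho,\sigma$ are arbitrary but fixed, and $e_1,e_2$ is the standard basis of $\mathbb R^2$. We use three facts.

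**Scaling.** Consider a run on $F$ with parameters $(\Lambda\beta,\sigma/\Lambda,\gamma/\Lambda)$. Dividing its points and steplengths by $\Lambda$ gives a run on $x\mapsto F(\Lambda x)$ with parameters $(\beta,\sigma,\gamma)$, with the same residuals and directions. Take $\Lambda=\rho^{-J}/\beta$ with $J$ a large integer independent of $\gamma$. We may then assume that $\beta$ is an integer power of $\rho$, that $\beta$ is as large as we wish, and that $\sigma$ is as small as we wish. The ratio $L/m$ is unchanged.

**Backtracking.** A trial step $\alpha$ that satisfies the rule is the one returned, provided that

$$F(x_k+\alpha d_k/\rho)^Td_k>0.\tag{14}$$

Indeed, monotonicity then excludes all larger trial steps.

**Kirszbraun's theorem** [15]. A Lipschitz map from any subset of $\mathbb R^2$ into $\mathbb R^2$ extends to $\mathbb R^2$ with the same Lipschitz constant.

### Problem 1: A Positive Definite Linear System

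**Theorem 4.** *Use (DZ), and let $\mu>1/4$ and $\chi>1$. There are a symmetric positive definite $2\times2$ matrix $A$ of condition number at most $\chi$, and constants $\varepsilon,c>0$, with the following property for $F(x)=Ax$. For every sufficiently small $\gamma>0$ and every integer $E$, there is a starting point with $\|F_0\|=1$ such that $N>c/\gamma$ and each iteration $1\le k\le c/\gamma$ uses more than $E$ evaluations of $F$.*

**Proof.** Choose $\tau\in(0,1)$ with $1+\tau^2<1/\rho$ and $(1+\tau)/(1-\tau)\le\chi$. Let

$$A=\lambda\begin{pmatrix}1&\tau\\ \tau&1\end{pmatrix},\qquad\lambda=\frac1{1+\tau^2},\qquad x_0=-A^{-1}\begin{pmatrix}\cos t\\ \sin t\end{pmatrix}.$$

We shall choose $t$ so that many successive denominators are almost zero.

*The first iteration.* We have $d_0=u_0=(\cos t,\sin t)^T$. At $t=0$, the step $\alpha_0=1$ gives $F(z_0)=\lambda\tau(-\tau,1)^T$. It satisfies (DZ) strictly if $\sigma<\lambda\tau^2$, and it satisfies (14) because $\lambda>\rho$. So $\alpha_0=1$ for all small $|t|$. Since

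$$u_0^TAF(z_0)=u_0^T(A^2-A)u_0=\lambda\tau(2\lambda-1)\sin2t,$$

formula (3) gives

$$\omega_0=\gamma-\psi(t)\sin2t,\tag{15}$$

where $\psi$ is positive, continuous and independent of $\gamma$. The value $\bar x$ of $x_1$ at $t=0$ satisfies $A\bar x=(-1,-\lambda^2\tau(1-\tau^2))^T$.

*A later iteration.* For a point $x$, a unit vector $u$ and a length $s$, put

$$s^*=-\frac{u^TAx}{u^TAu},\qquad g=A(x+su).$$

At $(x,u,s)=(\bar x,e_1,s^*)$ we have $g=\tau(1-\lambda^2(1-\tau^2))e_2$, so $u^TAg>0$.

Let $U$ be the set of pairs $(x,u)$, with $\|u\|=1$, at distance at most $r$ from $(\bar x,e_1)$. For small $r,\varepsilon>0$, all $(x,u)\in U$ and $s\in[s^*-r,s^*]$ satisfy

$$-u^TAx>0,\quad u^TAg>0,\quad s>\rho s^*,\quad\|Ax\|>\varepsilon,\quad\|g\|>\varepsilon.$$

The projection from $x$ with trial point $x+su$ is $x^+=x+s(g^Tu)g/\|g\|^2$, where $g^Tu=-(s^*-s)u^TAu$. The resulting denominator is

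$$\omega=s\big(\gamma-(s^*-s)P\big),\qquad P=\frac{(u^TAu)(u^TAg)}{\|g\|^2}.$$

By compactness, $0<P_1\le P\le P_2$ for constants $P_1,P_2$. For $2\gamma/P_1<r$, consider the window

$$\frac\gamma{2P_2}\le s^*-s\le\frac{2\gamma}{P_1}.\tag{16}$$

At its two ends $\omega$ has opposite signs. Throughout it, $0<\|x^+-x\|\le K\gamma$, with $K$ independent of $\gamma$.

Suppose that $s=\rho^j\|d\|$ lies in (16), where $d$ has direction $u$. If $j$ is large enough, uniformly on $U$, then $-g^Tu\ge\sigma\rho^j(-u^TAx)$. So the third term of (DZ) accepts the step $\rho^j$. Since $s>\rho s^*$, condition (14) holds and this step is returned.

*Nested intervals.* For $0\le k\le r/(4K\gamma)$, we construct nested compact intervals $I_k$ of values of $t$ with these properties:

- On $I_k$, iterations $0,\dots,k$ are complete, their steplengths are constant, and $\omega_0,\dots,\omega_{k-1}\ne0$.
- The pair $(x_{k+1},u_k)$ is within $r/2+2K\gamma k$ of $(\bar x,e_1)$.
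- The denominator $\omega_k$ has opposite signs at the endpoints of $I_k$.

The first property makes $x_{k+1}$, $u_k$, $y_k$ and $\omega_k$ continuous on $I_k$. By (15), after reducing $\varepsilon$ if necessary, a fixed small interval centered at $0$ serves as $I_0$ for all small $\gamma$.

Given $I_k$ with $k+1\le r/(4K\gamma)$, let $t_k$ be the least zero of $\omega_k$ in it. At $t_k$ we have $y_k\ne0$ and $-F_{k+1}^Tu_k>0$. Hence $b_k\to+\infty$ as $t\uparrow t_k$. It follows that $\|d_{k+1}\|\to\infty$ and $u_{k+1}\to u_k(t_k)$. On some interval $[t',t_k)\subset I_k$, the pair $(x_{k+1},u_{k+1})$ is within $K\gamma$ of its limit, and so lies in $U$.

For every large $j$, the continuous function $s^*(x_{k+1},u_{k+1})-\rho^j\|d_{k+1}\|$ exceeds $r$ at $t'$ and tends to $-\infty$ as $t\uparrow t_k$. Thus there is a compact subinterval $I_{k+1}$ on which it passes from one end of (16) to the other while staying in (16). On this subinterval $\alpha_{k+1}=\rho^j$, and all three properties hold.

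Take $j>E$ at each stage, and let $t$ be the left endpoint of the last interval. This proves the theorem with $c=r/(4K)$. □

**Remark 1.** Inequality (30) of [12] asserts that $\omega_k\ge\gamma s_k$. Its derivation replaces $y_k=F_{k+1}-F_k$ by $F(z_k)-F_k$. For the algorithm as stated, the proof above shows that $\omega_k$ can vanish with $\gamma>0$, and that there is no bound on $\|d_k\|$ in terms of the parameters and problem constants. Theorem 2(i) shows that the convergence claim of [12] is nevertheless true under Assumption 1, once a zero denominator triggers a restart.

### Problem 2: A Small Perturbation of the Identity

**Theorem 5.** *Use (DZ) with $\gamma=0$ and tolerance zero, and let $\mu>1/4$ and $\chi>1$. There are a strongly monotone Lipschitz map on $\mathbb R^2$ with $L/m\le\chi$ and a starting point such that no denominator vanishes and $\{x_k\}$ converges to a point that is not a zero.*

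**Proof.** Let $\delta>0$ be small. The constants in $O(\cdot)$ are absolute. We prescribe $F(z_k)=z_k$ and $F_k=x_k+v_k$, starting with

$$x_0=(-1,\delta)^T,\qquad F_0=-(1-\delta^3)e_1,\qquad\alpha_0=1.$$

We maintain the conditions

$$-z_k^Tu_k=\delta^32^{-k},\quad \alpha_k\le2^{-k},\quad\|x_k-x_0\|\le4\delta^2(1-2^{-k}),\quad\|u_k-e_1\|\le\delta^2(1-2^{-k}).\tag{17}$$

They hold for $k=0$, and they imply $s_k=1+O(\delta^2)$ and $z_k=\delta e_2+O(\delta^2)$. By (3), the displacement $\Delta_k=x_{k+1}-x_k$ satisfies

$$\Delta_k=-h_k(e_2+O(\delta)),\qquad h_k=\delta^22^{-k}(1+O(\delta)).$$

This gives the bound on $x_{k+1}$ in (17).

For $0<\omega\le\delta h_k$, set $v_{k+1}=v_k+(\omega-u_k^T\Delta_k)u_k$. Then $\omega_k=\omega$ and $\|v_{k+1}-v_k\|=O(\delta h_k)$. In particular,

$$v_{k+1}=O(\delta),\qquad\|y_k\|\ge h_k/2,\qquad-F_{k+1}^Tu_k=1+O(\delta).$$

As $\omega\downarrow0$, we therefore have $b_k\to+\infty$ and $u_{k+1}\to u_k$. The quotient

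$$\frac{-x_{k+1}^Tu_{k+1}-\delta^32^{-k-1}}{\|d_{k+1}\|}$$

is positive and continuous for small $\omega$, and tends to zero. Choose $\omega$ so that it is an integer power of $\rho$ not exceeding $2^{-k-1}$, and so that $\|u_{k+1}-u_k\|\le\delta^22^{-k-1}$. Taking this quotient as $\alpha_{k+1}$ establishes (17) at index $k+1$.

Define $v(x_k)=v_k$, and $v=0$ on the half-plane $H=\{x:e_1^Tx\ge-1/2\}$. For $j<k$ we have $\|x_k-x_j\|\ge\frac12(h_j+\dots+h_{k-1})$, and every $x_k$ is at distance at least $1/4$ from $H$. So $v$ is $O(\delta)$-Lipschitz. Extend it by Kirszbraun's theorem and put $F(x)=x+v(x)$. For small $\delta$, this map has $L/m\le\chi$.

The points $z_k$ and $x_k+s_ku_k/\rho$ lie in $H$. Condition (14) reads $(1/\rho-1)s_k>\delta^32^{-k}$, which holds for small $\delta$. Since $C_k\le2$, (17) shows that the third term of (DZ) accepts $\alpha_k$ whenever $\sigma\le\delta^3/2$. The prescribed sequence is therefore the run of Algorithm 1. It converges because $\sum h_k<\infty$, while $\|F_k\|=1+O(\delta)$. □

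### Problem 3: Alternating Directions Below the Threshold

**Theorem 6.** *Let $1/4<\mu<1/2$. There are positive constants $m,L,R,\varepsilon,c,\gamma_0$ with the following property. For each $\gamma\in[0,\gamma_0]$, there is a problem in $\mathbb R^2$ satisfying Assumption 1 on which, under each of the three rules:*

*(a) if $\gamma>0$, then $N\ge c\gamma^{-2}$;*

*(b) if $\gamma=0$, then the run is infinite, no denominator vanishes, and $\{x_k\}$ converges to a point that is not a zero.*

**Proof.** We make the cosine of the angle between $d_k$ and $-F_k$ decrease geometrically to order $\gamma$, and then hold it there. The constants in $O(\cdot)$ and $\asymp$ depend only on $\mu$ and $\rho$.

*Step 1: parameters.* Choose a positive integer $M$ with $r:=\rho^{1/(2M)}>\mu/(1-\mu)$, and put $\nu=r/(1+r)\in(\mu,1/2)$. Fix $\theta_*>0$ such that neither $\theta_*\nu$ nor $\theta_*/2$ is an integer power of $r^2$. Take a sufficiently small $\delta$ with $\delta^{-2}\in\theta_*\rho^{\mathbb Z}$, and let $\gamma_0=\delta^2$.

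Let $k_*$ be the largest integer with $\delta r^{k_*-1}\ge\gamma/\delta$. For $k\ge1$, define

$$c_k=\delta r^{\min\{k,k_*\}-1},\qquad \nu_k=\begin{cases}\nu,&k\le k_*,\\ 1/2,&k>k_*,\end{cases}\qquad N_0=k_*+\lfloor\delta/c_{k_*}^2\rfloor.$$

If $\gamma=0$, take $k_*=N_0=\infty$. In all cases,

$$\gamma\le\delta c_k,\qquad\sum_{1\le k\le N_0}c_k^2=O(\delta).\tag{18}$$

Let $\alpha_k$ be the integer power of $\rho$ for which $\theta_k:=\alpha_k\nu_k/c_k^2\in(\rho,1)$. It exists by the choice of $\theta_*$. The numbers $\theta_k$ belong to a finite set that is independent of $\delta$ and $\gamma$.

*Step 2: the iterates for $1\le k\le N_0$.* Write $p_k=-F_k^Td_k/\|F_k\|^2$. Start from

$$x_1=0,\qquad F_1=e_2,\qquad d_1=-\nu\big(\sqrt{1-\delta^2}/\delta,\ 1\big)^T.$$

We shall arrange that

$$C_k=c_k\|F_k\|,\qquad p_k=\nu_k+O(\delta c_k).\tag{19}$$

To keep the constants uniform, the induction step assumes only the first equality, together with $|p_k-\nu_k|\le\delta$ and $1/2\le\|F_k\|\le2$.

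These assumptions give $s_k/C_k=\alpha_kp_k/c_k^2=\theta_k+O(\delta)$. Prescribe $F(z_k)=F_k+s_ku_k$. Then $-F(z_k)^Tu_k\asymp s_k\asymp c_k$, and (3) gives

$$h_k\asymp c_k^2,\qquad\Delta_k:=x_{k+1}-x_k=-h_k\big(F_k/\|F_k\|+O(c_k)\big).$$

For $\xi\in[1/4,1]$, prescribe $y_k=\Delta_k+\zeta_ku_k$, where $\zeta_k$ is determined by $\omega_k=h_kc_k/\xi$. Since $u_k^T\Delta_k=O(c_kh_k)$ and $\gamma s_k=O(\delta h_k)$, we have

$$\zeta_k=O(\delta h_k),\qquad u_k^Ty_k=O(\delta h_k).\tag{20}$$

With $G=\|F_{k+1}\|$ and $a=-F_{k+1}^Tu_k$, it follows that

$$a=Gc_k(1+O(\delta c_k)),\quad F_{k+1}^Ty_k=-Gh_k(1+O(\delta)),\quad\|y_k\|=h_k(1+O(\delta)).$$

Substitution in (4) and (5) yields

$$p_{k+1}=1+ab_k/G^2=1-\xi+\mu\xi^2+O(\delta).$$

On $[1/4,1]$, the polynomial on the right decreases from $3/4+\mu/16$ to $\mu$. Hence $b_k<0$ and $|b_k|\asymp1/c_k$. By (5), $\|d_{k+1}\|=|b_k|(1+O(c_k^2))$. Therefore $u_{k+1}=-u_k+O(c_k)$ and

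$$\frac{C_{k+1}}{Gc_k}=\frac{p_{k+1}}{1-p_{k+1}}\,(1+O(\delta c_k)).$$

This ratio is continuous in $\xi$. It exceeds $1$ at $\xi=1/4$ and is less than $r$ at $\xi=1$. Choose $\xi$ so that it equals $c_{k+1}/c_k\in\{r,1\}$. Then (19) holds at index $k+1$.

By (18), the sums of the $h_j$ and of the $\|y_j\|$ are $O(\delta)$. So the assumptions of the induction step persist for small $\delta$. Moreover,

$$x_k=O(\delta),\quad F_k=e_2+O(\delta),\quad\Delta_k=-h_k(e_2+O(\delta)),\quad u_k=(-1)^ke_1+O(\delta).\tag{21}$$

*Step 3: interpolation near the origin.* The prescribed value of $F(x)-x$ is the same at $x_k$ and $z_k$. Call it $v_k$. For $1\le j<k\le N_0$, let $\ell=h_j+\dots+h_{k-1}$. By (20) and (21),

$$\|v_k-v_j\|=O(\delta\ell),\qquad x_k-x_j=-\ell(e_2+O(\delta)).$$

We claim that the sets $\{x_j,z_j\}$ and $\{x_k,z_k\}$ are at distance at least $\ell/2$. The relevant differences are $x_k-x_j+w$, where

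$$w\in\{0,\ s_ku_k,\ -s_ju_j,\ s_ku_k-s_ju_j\}.$$

It suffices to show that $w=O(\delta\ell)$, or that $w$ makes an angle $O(\delta)$ with the first coordinate axis. By (21), only the last choice of $w$, with $j$ and $k$ of equal parity, needs attention. By (19),

$$s_k=\hat s_k\|F_k\|(1+O(\delta c_k)),\qquad\hat s_k=\alpha_k\nu_k/c_k.$$

There are three cases.

- If $k\le k_*$, then $\hat s_k/\hat s_j$ is an integer power of $r$. It is not $1$: otherwise $c_k/c_j=\alpha_k/\alpha_j\le\rho$, and so $\theta_k/\theta_j=c_j/c_k\ge1/\rho$, which is impossible. Thus $\hat s_k/\hat s_j$ is bounded away from $1$, and the angle condition holds.
- If $j\le k_*<k$, then $\hat s_k/\hat s_j\in r^{\mathbb Z}(1+r)/(2r)$. This is bounded away from $1$, because $1<(1+r)/(2r)<1/r$. The angle condition holds again.
- If $j>k_*$, then $\hat s_j=\hat s_k=O(c_j)$ and $\|F_k-F_j\|=O(\ell)$. The vectors $u_j,u_k$ arise from $F_j/\|F_j\|$, $F_k/\|F_k\|$ by the same rotation, so $\|u_k-u_j\|=O(\ell)$. Hence $w=O(c_j\ell+\delta c_j^2)=O(\delta\ell)$, since $\ell\ge h_j\asymp c_j^2$.

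This proves the claim. By Kirszbraun's theorem, there is an $O(\delta)$-Lipschitz map $v$ with $v(x_k)=v(z_k)=v_k$.

Let $B$ be a closed ball about $0$, of radius $O(\delta)$, that contains $x_k$, $z_k$ and $x_k+s_ku_k/\rho$ for $1\le k\le N_0$. Define $F(x)=x+v(x)$ on $B$. Then $F=e_2+O(\delta)$ on $B$, and

$$F(x_k+s_ku_k/\rho)^Tu_k=C_k\big(\theta_k/\rho-1+O(\delta)\big)>0.$$

So (14) holds. Since $-F(z_k)^Tu_k\asymp s_k$ and $\|F(z_k)\|\le2$, all three rules return $\alpha_k$ when $\sigma$ is small.

*Step 4: the initial iteration.* It remains to reach $(x_1,d_1)$ from a start with $d_0=-F_0$. Write $F_1+d_1=bu$ with $b>0$ and $\|u\|=1$. Then $u=-e_1+O(\delta)$, and $a=-F_1^Tu$ satisfies

$$a<0,\qquad |a|\asymp\delta,\qquad 1+ab=\nu.$$

Let $\alpha_0$ be the integer power of $\rho$ in $(\rho/\delta,1/\delta]$, and put $F_0=-fu$ with $f>0$. Then $y_0=e_2+fu$ and $\omega_0=|a|+f(1+\gamma\alpha_0)$, where $\gamma\alpha_0\le\delta$.

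Fix $\xi_1\in(1/4,1)$ with $1-\xi_1+\mu\xi_1^2<\nu$. As $\xi=|a|/\omega_0$ ranges over $[1/4,\xi_1]$, we have $f\asymp\delta$, and (4) gives

$$1+ab_0=1-\xi+\mu\xi^2+O(\delta^2).$$

By continuity, some such $f$ gives $b_0=b$. Note that $s_0=\alpha_0f\asymp1$.

Let $u'=e_2+O(\delta)$ be a unit vector orthogonal to $u$. Put

$$x_0=-\tfrac{s_0}2(u+u'),\qquad z_0=x_0+s_0u,\qquad z_0'=x_0+s_0u/\rho,$$

$$F(x_0)=-fu,\qquad F(z_0)=-\tfrac f2(u+u'),\qquad F(z_0')=fu.$$

Condition (14) holds, all three rules accept $\alpha_0$ when $\sigma\le\delta/2$ and $\beta\ge\alpha_0$, and (3) gives $x_1=0$.

*Step 5: global extension.* Let $S=B\cup\{x_0,z_0,z_0'\}$. On $B$, the map $F$ is $\frac12$-strongly monotone and $2$-Lipschitz. Any other two distinct points of $S$ are at distance $\asymp1$.

For two of the three added points, the left side of (2) is positive and $\asymp\delta$. For $x\in B$ and an added point $x'$, we have $F(x)-F(x')=u'+O(\delta)$, so the left side of (2) equals $s_0/2+O(\delta)$. Hence $F$ is $m_0$-strongly monotone and $L_0$-Lipschitz on $S$, with positive constants $m_0,L_0$ independent of $\gamma$.

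Put $t=m_0/L_0^2$ and $q=(1-m_0^2/L_0^2)^{1/2}<1$. The map $x-tF(x)$ is $q$-Lipschitz on $S$. Extend it to a $q$-Lipschitz map $T$ on $\mathbb R^2$, and set $F(x)=(x-T(x))/t$. This extends $F$ with $m=(1-q)/t$ and $L=(1+q)/t$. The fixed point of $T$ is a zero of $F$. Since $\|F_0\|\le1$, it lies within $R=1/m$ of $x_0$.

All prescribed residual norms exceed some $\varepsilon\asymp\delta$. If $\gamma>0$, then $c_{k_*}<\gamma/(r\delta)$, and so

$$N\ge N_0\ge\delta/c_{k_*}^2\ge r^2\delta^3\gamma^{-2}.$$

If $\gamma=0$, then $\sum h_k<\infty$, and $\{x_k\}$ converges to a point of $B$, where $F\ne0$. □

## 5. Conclusions

Theorems 3–6 establish every entry of Table 1. On strongly monotone Lipschitz equations, the shift can be removed from Algorithm 1 without losing convergence exactly when $\mu\ge1/2$ and the rule is (ZZ) or (LL). In the remaining cases, the worst-case iteration count has exact order $\gamma^{-1}$ or $\gamma^{-2}$.

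The lower bounds concern a fixed initial trial step $\beta$, as in Algorithm 1 of [12], and do not cover the adaptive initial step used in its experiments. They describe worst cases rather than typical runs, and we have not optimized the dependence of the upper bounds on $\varepsilon$. For solvable Lipschitz equations that are only monotone, our results decide convergence in all cases except $\gamma=0$, $\mu=1/2$ with (ZZ) or (LL).
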